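# Exact Identification of Undeployed Temporal Observation Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a benchmark collected under one observation protocol reveals about the predictive value of other protocols, when the latent trajectory is Gaussian and the target is an aggregate $\sum_j\omega_jg(Z_j)$. Zhang (2026a) gave two sufficient conditions for non-identification: a first-order certificate for linear targets and a permutation construction for general targets. For linear targets we replace the certificate by a necessary and sufficient condition, valid globally. Our main theorem is a converse to the permutation construction. If $g$ is any square-integrable function other than a polynomial of degree at most two, then one noisy point measurement and the target determine almost every latent correlation matrix, on a grid of any size, up to the finite symmetry group of the protocol. This gives the exact identified set for the value of every alternative. The degree condition is sharp: on large grids, linear and quadratic targets leave a continuum of compatible values. We also treat window measurements and give explicit conditions for occupation targets and stationary models.

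## 1 Introduction

A temporal benchmark usually pairs a few measurements of each unit with a label that summarises a much longer trajectory. Before a different measurement schedule is adopted, one would like to know how well the label could be predicted from it. The benchmark can answer this only if all latent models compatible with its law give the new schedule the same value.

Zhang (2026a) formulated this problem and showed that compatible models can disagree. For a linear target, Theorem 5 of that paper proves local non-identification when the value has a non-zero derivative along a covariance direction invisible to the benchmark. Its Proposition 8 gives a separate sufficient condition for identification, leaving a gap between the two. For a nonlinear target, its Proposition 6 produces compatible models by permuting grid points. It does not decide whether there are others, and so gives no upper bound on the ambiguity for occupation times and other nonlinear labels.

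We close the linear gap and, for almost every latent correlation matrix, answer the nonlinear question. For linear targets, an exact formula for the change in value shows that local and global identification coincide and reduces both to linear equations. For nonlinear targets, the continuous ambiguity of the linear case survives only for quadratic $g$. For every other $g$, once the protocol contains a point measurement, the only compatible models are the permuted ones, together with sign changes when $g$ is even.

On a grid of 128 points, for example, one noisy reading and an occupation label generically determine all 8128 latent correlations up to relabelling of the unobserved times. If the target weights are distinct, no relabelling is possible and the value of every alternative is identified.

Section 2 fixes the model and Section 3 states the results. Section 4 discusses earlier work, and Sections 5 and 6 give the limitations and conclusion. Appendices A–D contain the full proofs.

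## 2 Problem Formulation and Protocol Value

### 2.1 Discrete Gaussian Model

We use the model of Zhang (2026a) on the grid $\{0,\dots,p-1\}$, $p\ge2$. Let $\mathcal C_p$ be the set of positive-definite correlation matrices. It is open and convex in its off-diagonal entries, and "almost every" refers to Lebesgue measure on those entries. For $K\in\mathcal C_p$,

$$Z\sim\mathcal N(0,K),\qquad \Theta=\sum_j\omega_jg(Z_j),\qquad Y_A=AZ+\varepsilon_A,$$

where $\varepsilon_A\sim\mathcal N(0,R_A)$ is independent of $Z$. The quantities $A$, $R_A$, $\omega$ and $g$ are known. We assume that every $\omega_j>0$ and that $g\in L^2(\phi)$ is nonconstant, where $\phi$ is the standard normal density. Functions equal almost everywhere are identified. A *point action* is a row of $A$ equal to a coordinate vector $\mathbf e_j^\top$.

### 2.2 Protocol Value and Observational Equivalence

Write $g=\sum_k\hat g_k\mathrm{He}_k/k!$ for the Hermite expansion, and put

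$$C(r)=\sum_{k\ge1}\hat g_k^2r^k/k!.$$

An alternative protocol is a pair $(B,R_B)$ with $\Sigma_B(K)=BKB^\top+R_B\succ0$. This condition does not depend on $K\in\mathcal C_p$. By Zhang (2026b), the value of the alternative is

$$\mathcal I_g(B;K)=\frac{\operatorname{Var}\{\mathbb E(\Theta\mid Y_B)\}}{\operatorname{Var}\Theta}=\frac{\sum_{j,k}\omega_j\omega_kC(Q_{jk})}{\sum_{j,k}\omega_j\omega_kC(K_{jk})},\qquad Q=KB^\top\Sigma_B(K)^{-1}BK.\tag{1}$$

We denote the numerator by $F_g(B;K)$.

The *equivalence class* $\mathcal K_A(K)$ consists of all $K'\in\mathcal C_p$ that give $(Y_A,\Theta)$ the same law as $K$. Its image under $\mathcal I_g(B;\cdot)$ is the *identified set* of $B$. The value of $B$ is *identified* if this set is a single point.

## 3 Value-Specific Identification

### 3.1 Linear Targets

Let $g(z)=z$, and drop the subscript $g$. To allow restrictions such as stationarity, take the model class to be $(K+\mathcal T)\cap\mathcal C_p$, where $\mathcal T$ is a linear space of symmetric matrices with zero diagonal. The benchmark law is Gaussian, so the compatible models are $(K+\mathcal D)\cap\mathcal C_p$, where

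$$\mathcal D=\{\Delta\in\mathcal T:\ A\Delta A^\top=0,\ A\Delta\omega=0,\ \omega^\top\Delta\omega=0\}$$

is Zhang's space of invisible directions.

**Theorem 1 (Exact criterion for linear targets).** *Put $\beta=\Sigma_B(K)^{-1}BK\omega$ and $u=\omega-B^\top\beta$. If $\Delta\in\mathcal D$ and $K+\Delta\succ0$, then*

$$\mathcal I(B;K+\Delta)-\mathcal I(B;K)=\frac{-u^\top\Delta u+(B\Delta u)^\top\Sigma_B(K+\Delta)^{-1}B\Delta u}{\omega^\top K\omega}.\tag{2}$$

*Hence the following are equivalent.*

1. *The value of $B$ is constant over all compatible models.*
2. *It is constant over the compatible models near $K$.*
3. *$u^\top\Delta u=0$ and $B\Delta u=0$ for every $\Delta$ in a basis of $\mathcal D$.*

*Proof.* Consider the residual $\Theta-\beta^\top Y_B=u^\top Z-\beta^\top\varepsilon_B$. Under $K$, its variance is the Bayes risk and it is uncorrelated with $Y_B$. Under $K+\Delta$, its variance changes by $u^\top\Delta u$ and its covariance with $Y_B$ is $B\Delta u$. Regressing it on $Y_B$ gives the new Bayes risk. Since $\operatorname{Var}\Theta$ is unchanged, (2) follows.

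Condition 3 is linear in $\Delta$, so it implies condition 1, which implies condition 2. Under condition 2, apply (2) to $\epsilon\Delta$ for small $\epsilon$. The first-order term gives $u^\top\Delta u=0$, and positive definiteness then gives $B\Delta u=0$. ∎

The derivative in Theorem 5 of Zhang (2026a) is the first term of (2). The second term detects failures that the derivative misses.

**Example 2 (Non-identification with zero derivative).** Take the stationary model with $p=4$, uniform weights and $A=\mathbf e_0^\top$. Then $\mathcal D$ is spanned by the lag perturbation $(1,-2,1)$ (Zhang, 2026a, Theorem 3). Let $K\in\mathcal C_4$ have lag correlations $(\tfrac12,0,-\tfrac12)$, and let $B$ observe $(Z_0,Z_1)$ without noise. Here $\beta=(0,\tfrac12)^\top$ and $\omega^\top K\omega=\tfrac38$, so

$$\mathcal I(B;K+\epsilon\Delta)=\frac23+\frac{2\epsilon^2}{3\{1-(\tfrac12+\epsilon)^2\}}.$$

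The derivative vanishes on all of $\mathcal D$, but the value is not identified.

### 3.2 Nonlinear Targets

We return to general $g$ and the full class $\mathcal C_p$.

**Definition 3 (Protocol symmetry).** A signed permutation matrix is *admissible* if its underlying permutation preserves $\omega$ and, unless $g$ is even, it has no negative entry. The *symmetry group* $\mathcal G$ consists of the admissible $\Xi$ with $A\Xi=A$.

For $\Xi\in\mathcal G$, replacing $Z$ by $\Xi Z$ changes neither $AZ$ nor $\Theta$. Hence $\Xi K\Xi^\top\in\mathcal K_A(K)$. This is Proposition 6 of Zhang (2026a), with signs added for even $g$. Our main result says when there are no other compatible models.

**Theorem 4 (Classification of benchmark ambiguity).**

*(i) Suppose that $g$ is not a polynomial of degree at most two and that $A$ contains a point action. Then, for almost every $K\in\mathcal C_p$,*

$$\boxed{\ \mathcal K_A(K)=\{\Xi K\Xi^\top:\ \Xi\in\mathcal G\}.\ }\tag{3}$$

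*(ii) If $g$ is not a polynomial, the same conclusion holds for every $A$ of rank at least four.*

*(iii) Suppose that $g$ is a polynomial of degree one or two, and that $s=p-\operatorname{rank}A-1$ satisfies $s(s-1)/2>p$. For almost every $K$, the class $\mathcal K_A(K)$ contains a manifold through $K$ of dimension at least $s(s-1)/2-p$. Moreover, the identified set of some one-row alternative contains a nondegenerate interval.*

In (3), only the true matrix is required to avoid a null set. The competing matrix ranges over all of $\mathcal C_p$, and the noise level is arbitrary.

*Proof idea.* Exponentially tilting the benchmark law by a measurement shifts the latent mean along the vector $a$ of covariances with that measurement. The benchmark therefore determines the law of $\sum_j\omega_jg(Z_j+ta_j)$ for every $t$.

For non-polynomial $g$, the first moment recovers $a$ up to symmetry. The second moment is a sum of analytic curves, one for each pair of grid points. Ambiguity on a set of positive measure would make an arc of one curve a translate of another arc, and we show that Plackett's differential identity rules this out.

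For polynomial $g$ of degree at least three, the moments at large $t$ determine an algebraic curve. Its slowest-growing nonconstant functions recover the latent coordinates. In degrees one and two, a group of rotations preserves the benchmark. The proofs are in Appendices A–C. ∎

### 3.3 Identified Values

Call two grid points *twins* if they have the same weight and the same column of $A$.

**Corollary 5 (Sharp identified sets).** *Under the hypotheses of Theorem 4(i) or (ii), the following hold for almost every $K$.*

*(i) The identified set of every alternative $B$ is $\{\mathcal I_g(B\Xi;K):\Xi\in\mathcal G\}$.*

*(ii) If $g$ is not even and there are no twins, the value of every alternative is identified.*

*(iii) Suppose that $g$ is not even, $A$ contains a point action, and $B$ observes a set $S$ of grid points without noise. The value of $B$ is identified if and only if $S$ separates no pair of twins.*

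Part (ii) covers strictly monotone recency weights, without any additional measurement. Under uniform weights and a point protocol $A$, part (iii) says that $S$ must contain all of the unobserved points or none of them.

### 3.4 Explicit Models

An exceptional set cannot be avoided in Theorem 4. Take an occupation target, uniform weights and $A=\mathbf e_0^\top$, and let $Z_0$ be independent of the other states. The benchmark then depends on the remaining $\binom{p-1}2$ correlations only through $p-1$ probabilities, which are smooth functions of them. For $p\ge5$, some classes are therefore infinite. The next result gives conditions that can be checked at a specified $K$.

**Proposition 6 (Occupation targets and stationary profiles).**

*(i) Let $g(z)=\mathbf 1\{z>c\}$ with $c\ne0$, and let $A$ be arbitrary. If the entries of $K\ell$ have distinct non-zero absolute values for some $\ell\in\operatorname{row}(A)$, then (3) holds.*

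*(ii) Let $g$ be neither even nor a polynomial, let $\omega$ be uniform, and let $A=\mathbf e_0^\top$. Every stationary $K$ with lag correlations $\rho(1)>\dots>\rho(p-1)>0$ is identified within the stationary class.*

Both parts apply to $\rho(l)=e^{-l}$, the base profile used to illustrate the four-point counterexample of Zhang (2026a). With the mean target, that profile has $p-3$ stationary invisible directions. With an occupation target at any threshold, it is identified within the stationary class for every $p$. Corollary 5 and Proposition 6 are proved in Appendix D.

## 4 Related Work

### 4.1 Identification of Protocol Values

Identification over an equivalence class goes back to Koopmans and Reiersøl (1950), with a local theory due to Rothenberg (1971). The protocol-evaluation problem, invisible directions and the permutation construction are due to Zhang (2026a), the closest earlier work. Theorem 1 completes its linear analysis by an elementary least-squares update. The main contribution here is the inclusion "$\subseteq$" in (3). Its form, generic identification up to relabelling, is familiar from latent-class models (Allman et al., 2009).

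### 4.2 Gaussian Parameters from Nonlinear Summaries

Anderson and Ghurye (1977), and the work surveyed by Mukherjea (2010), identify normal parameters from the law of a maximum or minimum. The comparison of Gaussian tails in Appendix D.2 follows that tradition. Chen et al. (2022) recover smoothed polynomial transformations of a Gaussian vector when the output dimension is large relative to the latent dimension. They also recall Grünbaum's (1975) inequivalent cubics with the same law. In our setting, two observed scalars suffice whatever the latent dimension, because the transformation is known and additive.

### 4.3 Sources of the Proof Techniques

Exponential tilting and Gaussian integration by parts are standard, and the identity $H_r=H_{xy}$ below comes from Plackett (1954). Differentiating two representations of a sum of curves is an idea from Lie's theory of translation manifolds (see Little, 1983). It is related to tangential criteria for generic uniqueness (Chiantini and Ciliberto, 2002). Removing summands by directional derivatives, as in Appendix B.3, is a standard device for ridge functions (Diaconis and Shahshahani, 1984). Appendix C.1 is the usual leading-order limit of the Schwinger–Dyson equations.

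## 5 Discussion

These are population results, and we prove no estimation rate. The proofs use exact Gaussianity, known $g$ and $\omega$, deconvolution and high-order features of the benchmark law. Recovery from finite data may be badly conditioned, so dense calibration can remain useful even where it is not needed for identification.

Some cases remain open. The null set in Theorem 4 is not explicit for general $g$, so structured covariance families need separate arguments such as Proposition 6. For protocols without a point action, we do not cover polynomial targets of degree at least three. When such a protocol has rank at most three, our only positive result for nonlinear targets is Proposition 6(i).

## 6 Conclusion

The ambiguity in the value of an undeployed protocol depends sharply on the target. For a linear target, a finite linear test decides identification. Linear and quadratic targets leave continuous ambiguity on large grids. For every other square-integrable transformation, one point measurement generically removes all ambiguity except the symmetries of the protocol.

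## Appendix A. Reduction to Shifted Targets

We repeatedly use the fact that a non-zero real-analytic function on a connected open set vanishes only on a closed null set. In particular, suppose that finitely many functions of $t$ depend analytically on a parameter and are linearly independent at one parameter value. A non-zero determinant of their values then shows that they are independent off a closed null set.

### A.1 Gaussian Transforms

For standard normal $U,V$ with correlation $r\in(-1,1)$, define

$$G(x)=\mathbb E\,g(U+x)=\sum_k\hat g_kx^k/k!,\qquad H(x,y;r)=\mathbb E\{g(U+x)g(V+y)\}.$$

The function $G$ is entire, and it is a polynomial exactly when $g$ is.

Let $\phi_r$ be the density of $(U,V)$. Since $2/(1+|r|)>1$, the ratio $|\phi_r(v-x,w-y)|^2/\{\phi(v)\phi(w)\}$ has Gaussian decay in $(v,w)$. The decay is locally uniform for complex $(x,y,r)$ near $\mathbb R^2\times(-1,1)$. By the Cauchy–Schwarz inequality, the integral defining $H$ converges absolutely, is analytic, and may be differentiated under the integral sign. The function $H$ is symmetric in $(x,y)$. Using $\partial_r\phi_r=\partial_v\partial_w\phi_r$, we have

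$$H_r=H_{xy},\qquad H(x,y;0)=G(x)G(y),\qquad H(0,0;r)=C(r)+\hat g_0^2.\tag{4}$$

**Lemma 7 (No periods).** *Let $P$ be a power series with non-negative coefficients that converges on $(-1,1)$. If $P^{(k)}(r)=P^{(k)}(r')$ for all $k\ge0$ at two distinct points $r,r'\in(-1,1)$, then $P$ is constant.*

*Proof.* Put $\delta=r'-r$. By analyticity, $P(x+\delta)=P(x)$ on the interval where both sides are defined, which contains $-\delta/2$. So the odd parts of $P$ and $P'$ vanish at $\delta/2$. Their coefficients are non-negative, so both vanish identically. Thus $P$ and $P'$ are both even, and $P'=0$. ∎

### A.2 Reduced Models and Loadings

Fix positive weights $\omega_1,\dots,\omega_n$. A *reduced model* $(a,\Gamma)$ is a centred Gaussian vector $(W,X_1,\dots,X_n)$ with $\operatorname{Var}W=1$, $\operatorname{Cov}(X,W)=a$ and $\operatorname{Cov}X=\Gamma\in\mathcal C_n$. Put

$$\Theta_t=\sum_{j=1}^n\omega_jg(X_j+ta_j).$$

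Two reduced models are *equivalent* if they give $(W,\Theta_0)$ the same law. For admissible $T$, the model $(Ta,T\Gamma T^\top)$ is equivalent to $(a,\Gamma)$.

Let $K'\in\mathcal K_A(K)$. Dividing the joint characteristic function by that of the noise shows that $(AZ,\Theta)$ has the same law under $K$ and $K'$. This yields equivalent reduced models in two ways.

- **(R1)** Take $X=Z$ and $W=\ell^\top Z$, where $\ell\in\operatorname{row}(A)$ is scaled to give unit variance. The models are $(K\ell,K)$ and $(K'\ell,K')$.
- **(R2)** If $A$ has a point action, relabel so that it observes $Z_0$. Take $W=Z_0$ and $X=(Z_1,\dots,Z_{p-1})$, so that $\Theta_0=\Theta-\omega_0g(W)$. Then $(a,\Gamma)$ lists the free entries of $K$.

For a pair $e=\{j,k\}$ of distinct indices, write $\omega_e=\omega_j\omega_k$ and $r_e=\Gamma_{jk}$. Define

$$M(a,r;t)=\sum_{e=\{j,k\}}\omega_eH(ta_j,ta_k;r_e).$$

**Lemma 8 (Tilting).** *Equivalent models $(a,\Gamma)$ and $(a',\Gamma')$ give $\Theta_t$ the same law for every real $t$. If $a=a'$, then also $M(a,r;\cdot)=M(a,r';\cdot)$.*

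*Proof.* Weighting the probability measure by $e^{tW-t^2/2}$ gives $X$ the law of $X+ta$. This proves the first claim.

For the second, $\mathbb E(\Theta_0^2\mid W)$ is almost surely finite and is the same function of $W$ in both models. The same is true of each $\mathbb E\{g(X_j)^2\mid W\}$, which depends only on $a_j$. Subtract these diagonal terms, multiply by $e^{tW-t^2/2}$, and take expectations. The remaining terms are integrable by Appendix A.1, and their expectations sum to $2M$. ∎

Call $a$ *regular* if the following conditions hold.

- The numbers $|a_j|$ are distinct and non-zero.
- If $g$ is not even, then for each non-empty index set $J$ there is an odd $k$ with $\hat g_k\sum_{j\in J}\omega_ja_j^k\ne0$.

Regular vectors form an open, scale-invariant set of full measure. If infinitely many odd coefficients $\hat g_k$ are non-zero, the first condition implies the second, because the largest $|a_j|$ dominates.

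**Lemma 9 (Recovery of the loadings).** *Let $(a,\Gamma)$ and $(a',\Gamma')$ be equivalent, with $a$ regular. Any weight-preserving signed permutation $T$ with $a'=Ta$ is admissible. If $g$ is not a polynomial, such a $T$ exists.*

*Proof.* Since $\mathbb E\Theta_t=\sum_j\omega_jG(ta_j)$,

$$\sum_j\omega_ja_j^k=\sum_j\omega_j(a_j')^k\qquad\text{whenever }\hat g_k\ne0.\tag{5}$$

Suppose that $a'=Ta$, and let $J$ index the entries of $a$ whose sign is reversed. Then (5) gives $\hat g_k\sum_{j\in J}\omega_ja_j^k=0$ for all odd $k$. By regularity, either $g$ is even or $J$ is empty.

If $g$ is not a polynomial, (5) holds for infinitely many $k$ of one parity. For that parity, consider the signed measure $\sum_j\omega_j\operatorname{sgn}(a_j)^k\delta_{|a_j|}$ on $(0,\infty)$ and its primed analogue. They are equal, since otherwise the rightmost atom of their difference would violate (5) for large $k$. The first has $n$ distinct atoms, so the second does too. Matching their locations and absolute masses gives $T$. ∎

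### A.3 Reduction of Theorem 4

**Proposition 10 (One measurement).** *If $g$ is not a polynomial of degree at most two, then for almost every $(a,\Gamma)$, every equivalent reduced model is $(Ta,T\Gamma T^\top)$ for an admissible $T$.*

This is proved in Appendices B and C.

*Proof of Theorem 4(i).* By (R2) and Proposition 10, for almost every $K$, each $K'\in\mathcal K_A(K)$ equals $\Xi K\Xi^\top$ with $\Xi=1\oplus T$ admissible. The benchmark determines $\operatorname{Cov}(AZ,Z_0)$, so

$$(A\Xi-A)K\mathbf e_0=0.$$

Since $K\mathbf e_0=(1,a^\top)^\top$, this equation holds only on a null set unless $A\Xi=A$. There are finitely many $\Xi$, so (3) holds almost everywhere. ∎

For protocols without a point action we use the following lemma.

**Lemma 11 (General measurement rows).** *Suppose that $g$ is not a polynomial and that $K\ell$ is regular for some $\ell\in\operatorname{row}(A)$. Let $r$ list the off-diagonal entries of $K$. If the identities*

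$$M(K\ell,r;\cdot)=M(K\ell,r';\cdot)\qquad\text{for all }\ell\in\operatorname{row}(A)\tag{6}$$

*force $r'=r$, then (3) holds.*

*Proof.* Let $K'\in\mathcal K_A(K)$. By (R1) and Lemma 9, each $\ell$ in a non-empty open subset of $\operatorname{row}(A)$ satisfies $K'\ell=TK\ell$ for some admissible $T$. Finitely many proper subspaces cannot cover an open set, so one $T$ satisfies $K'A^\top=TKA^\top$.

For normalised $\ell$, the models $(K\ell,K)$ and $(K\ell,T^\top K'T)$ are then equivalent. Lemma 8 gives (6), with $r'$ listing the entries of $T^\top K'T$. Hence $K'=TKT^\top$. Substituting this in $K'A^\top=TKA^\top$ gives $AT=A$. ∎

## Appendix B. Proofs for Non-Polynomial Targets

In this appendix $g$ is not a polynomial, so neither is $G$ or $C$. Put $N=\binom n2$. Given an equivalent model, Lemma 9 lets us apply an admissible matrix and assume $a'=a$. By Lemma 8, Proposition 10 then follows from this claim:

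> **(U)** For almost every $(a,r)\in\mathbb R^n\times(-1,1)^N$, the only $r'\in(-1,1)^N$ with $M(a,r';\cdot)=M(a,r;\cdot)$ is $r'=r$.

We may assume $n\ge2$.

First suppose that $G''-\lambda G'$ is a polynomial for some real $\lambda$. Call this the *exponential case*. Then $G(x)$ is $\alpha e^{\lambda x}$ plus a polynomial, with $\alpha\lambda\ne0$, and $g(z)$ is $\alpha e^{\lambda z-\lambda^2/2}$ plus a polynomial. So $H$ is $\alpha^2e^{\lambda^2r}e^{\lambda(x+y)}$ plus polynomial multiples of $e^{\lambda x}$, $e^{\lambda y}$ and $1$. For almost every $a$, the numbers $0$, $a_j$ and $a_j+a_k$ $(j<k)$ are all distinct. The coefficient of $e^{\lambda t(a_j+a_k)}$ in $M$ then determines $r_{\{j,k\}}$, which proves (U).

Appendices B.1 and B.2 exclude the exponential case.

### B.1 Independence of Pair Contributions

**Lemma 12 (Generic dilations).** *Let $f_0,\dots,f_m$ be real entire functions that are linearly independent over $\mathbb R[t]$. For almost every $a\in\mathbb R^n$, the $(m+1)^n$ products $\prod_jf_{i_j}(ta_j)$ are linearly independent over $\mathbb R(t)$.*

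*Proof.* Fix $D$. It suffices to find one $a$ for which the products, multiplied by $1,t,\dots,t^D$, are independent over $\mathbb R$. Independence then holds for almost every $a$, and we intersect over $D$.

Use induction on $n$, starting from $n=0$. The space obtained at stage $n-1$ has a basis $v_l(t)=t^{k_l}+O(t^{k_l+1})$ with distinct $k_l$. For $b>0$, the functions $v_l(t)f_i(bt)$ are independent exactly when the functions $b^{k_l}v_l(t/b)f_i(t)$ are. As $b\to\infty$, the latter converge pointwise to the independent functions $t^{k_l}f_i(t)$. So any sufficiently large $a_n=b$ works. ∎

Put $h=H_r$. For $e=\{j,k\}$, let $h_e(s)$ denote the function $t\mapsto h(ta_j,ta_k;s)$, and let $h_e'(s)$ be its derivative in $s$.

**Lemma 13.** *Off a closed null set of $(a,r)$, the $2N$ functions $h_e(r_e)$ and $h_e'(r_e)$ are linearly independent over $\mathbb R$.*

*Proof.* It is enough to treat $r=0$ and one $a$. By (4), the functions are then $G'(ta_j)G'(ta_k)$ and $G''(ta_j)G''(ta_k)$. If $1,G',G''$ are independent over $\mathbb R[t]$, apply Lemma 12.

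Otherwise, since $G'$ is not rational, $G''=\chi G'+\chi_0$ for rational functions $\chi,\chi_0$. If $\chi$ were constant, $\chi_0$ would be entire and hence a polynomial, giving the exponential case. So $\chi$ is nonconstant.

The rational function $(x\partial_x+y\partial_y)\{\chi(x)\chi(y)\}$ is non-zero, as its restriction to $x=y$ shows. For almost every $a$, therefore, each $\chi(ta_j)\chi(ta_k)$ is nonconstant in $t$, and the conclusion of Lemma 12 holds for $1,G'$. Take such an $a$. In a relation $\sum_e\{\alpha_eh_e(0)+\beta_eh_e'(0)\}=0$, the coefficient of $G'(ta_j)G'(ta_k)$ gives

$$\alpha_e+\beta_e\chi(ta_j)\chi(ta_k)=0.$$

Hence $\alpha_e=\beta_e=0$. ∎

### B.2 Global Uniqueness

**Step 1: reduction to an analytic identity.** By Lemma 13, there are $t_1,\dots,t_N$ such that

$$\Psi(a,r)=\big(a,M(a,r;t_1),\dots,M(a,r;t_N)\big)$$

has non-zero Jacobian determinant somewhere. Its critical set is therefore null, and so is its set of critical values. The preimage of the critical values is also null, because $\Psi$ is a local diffeomorphism off the critical set.

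Suppose that $(a,r)$ lies outside this preimage and has a competitor $r'\ne r$. The points $(a,r)$ and $(a,r')$ lie in disjoint open boxes with rational corners, on each of which $\Psi$ is a diffeomorphism onto its image. Composing one restriction with the inverse of the other gives an analytic diffeomorphism $(a,r)\mapsto(a,\kappa(a,r))$ between open sets, with $\kappa(a,r)\ne r$.

There are countably many such maps, and each domain has countably many components. On each component, the equation

$$M(a,\kappa(a,r);t)=M(a,r;t)\qquad\text{for all }t\tag{7}$$

holds either identically or only on a null set. To prove (U), it therefore suffices to show that (7) cannot hold on an open box.

Suppose it does. Shrink the box so that the independence in Lemma 13 holds at both $(a,r)$ and $(a,\kappa)$, and so that all $a_j$, $C'(r_e)$ and $C'(\kappa_e)$ are non-zero.

**Step 2: separation of the pairs.** Differentiate (7) in $r_f$ and $r_{f'}$ for distinct pairs $f,f'$:

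$$\sum_e\omega_e\big\{h_e(\kappa_e)\,\partial_f\partial_{f'}\kappa_e+h_e'(\kappa_e)\,\partial_f\kappa_e\,\partial_{f'}\kappa_e\big\}=0.$$

Independence gives $\partial_f\kappa_e\,\partial_{f'}\kappa_e=0$. By analyticity, each $\kappa_e$ depends on at most one coordinate of $r$. Since $\partial\kappa/\partial r$ is invertible, $\kappa_e=\kappa_e(a,r_{\pi(e)})$ for a permutation $\pi$ of the pairs.

With $f=\pi(e)$, differentiating (7) once gives

$$\omega_e\,h_e(\kappa_e)\,\partial_f\kappa_e=\omega_f\,h_f(r_f).\tag{8}$$

At $t=0$ this reads $\omega_eC'(\kappa_e)\partial_f\kappa_e=\omega_fC'(r_f)$. Put $\tilde h(x,y;r)=h(x,y;r)/C'(r)$. Integrating the identity at $t=0$, and dividing (8) by it, we obtain

$$\omega_eC(\kappa_e)-\omega_fC(r_f)=b_e(a),\qquad \tilde h_e(\kappa_e)=\tilde h_f(r_f)\tag{9}$$

for an analytic function $b_e$. Because $h_e$ and $h_e'$ are independent, neither $\tilde h_e'(r_e)$ nor $\tilde h_e'(\kappa_e)$ is the zero function of $t$.

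**Step 3: the permutation is trivial.** Suppose that $f=\pi(e)=\{l,m\}$ with $m\notin e$. The first identity in (9) gives

$$\frac{\partial_{a_m}\kappa_e}{\partial_f\kappa_e}=\frac{\mu(a)}{C'(r_f)},\qquad \mu=\frac{\partial_{a_m}b_e}{\omega_f}.$$

The function $\tilde h_e(\kappa_e)$ depends on $(a_m,r_f)$ only through $\kappa_e$. Differentiating the second identity in (9) in these two variables therefore gives

$$t\,h_y(ta_l,ta_m;r_f)=\mu(a)\,\tilde h_r(ta_l,ta_m;r_f).$$

Thus $\Lambda=yh_y/\tilde h_r$ takes the value $a_m\mu(a)$ at $(ta_l,ta_m;r_f)$, independently of $t$ and $r_f$. So $\partial_r\Lambda=0$ and $(x\partial_x+y\partial_y)\Lambda=0$ on an open set. As $\Lambda$ is a quotient of analytic functions, both equations hold identically.

By symmetry they also hold for $xh_x/\tilde h_r$, and hence for $yh_y/(xh_x)$. Evaluating this last quotient at $r=0$, where $h=G'(x)G'(y)$, gives

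$$\frac{yh_y}{xh_x}=\frac{\psi(y)}{\psi(x)},\qquad \psi(x)=\frac{xG''(x)}{G'(x)}\not\equiv0.$$

Homogeneity of degree zero makes $x\psi'(x)/\psi(x)$ constant. Since $\psi$ is analytic at zero, $\psi(x)=\lambda x^k$ for an integer $k\ge0$. Each possibility is excluded.

- If $k=0$, then $G'$ is a monomial, so $g$ is a polynomial.
- If $k=1$, then $G''=\lambda G'$, which is the exponential case.
- If $k\ge2$, compare coefficients of $x^{k+1}y$ in $x^kyh_y=xy^kh_x$. This gives $h_{xy}(0,0;r)=C''(r)=0$ for all $r$, so $g$ is affine.

Therefore $\pi(e)=e$ for every $e$.

**Step 4: each correlation is fixed.** Fix $e=\{j,k\}$, and now write $(x,y)=(a_j,a_k)$, $r=r_e$ and $\kappa=\kappa_e$. Apply $\partial_{a_m}$ for $m\notin e$, and also $x\partial_x+y\partial_y-t\partial_t$, to the identity $\tilde h_e(\kappa)=\tilde h_e(r)$. Since $\tilde h_e'(\kappa)\not\equiv0$, we find that $\kappa$ depends only on $(x,y,r)$ and is homogeneous of degree zero in $(x,y)$.

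By (8), the difference

$$D_e(x,y,t)=H(tx,ty;\kappa)-H(tx,ty;r)$$

does not depend on $r$. Equation (7) says that $\sum_f\omega_fD_f=0$. Only $D_e$ involves both $a_j$ and $a_k$, so $\partial_x\partial_yD_e=0$.

The coefficients of $t^0$ and $t^2$ in $D_e$ are therefore sums of a function of $x$ and a function of $y$. They are homogeneous of degrees zero and two. Put $\xi(r)=\tfrac12H_{xx}(0,0;r)$. Euler's equation and (4) give constants $\alpha,\beta,\alpha_1,\alpha_2$ such that

$$C(\kappa)-C(r)=\alpha+\beta\log|x/y|,\tag{10}$$

$$\{\xi(\kappa)-\xi(r)\}(x^2+y^2)+\{C'(\kappa)-C'(r)\}xy=\alpha_1x^2+\alpha_2y^2.\tag{11}$$

Suppose that $\beta\ne0$. Put $U=e^{\{C(\kappa)-\alpha\}/\beta}$ and $V=e^{C(r)/\beta}$, so that $|x/y|=U/V$. Since $C'$ does not vanish at $r$ or $\kappa$, the pair $(U,V)$ ranges over an open set, $\kappa$ is an analytic function of $U$, and $r$ is an analytic function of $V$. Write $\xi(\kappa)=\xi_1(U)$, $C'(\kappa)=d_1(U)$, $\xi(r)=\xi_2(V)$ and $C'(r)=d_2(V)$. With a fixed sign, (11) becomes

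$$\{\xi_1(U)-\xi_2(V)\}(U^2+V^2)\pm\{d_1(U)-d_2(V)\}UV=\alpha_1U^2+\alpha_2V^2.$$

Three derivatives in $U$ give

$$(U^2\xi_1)'''+V^2\xi_1'''\pm V(Ud_1)'''=0.$$

So $\xi_1$ and $U^2\xi_1$ are both polynomials of degree at most two, and $\xi_1$ is constant. Likewise $\xi_2$ is constant. It follows that $d_1(U)-d_2(V)=\alpha_3U/V+\alpha_4V/U$ for constants $\alpha_3,\alpha_4$. Taking the mixed derivative gives $\alpha_3=\alpha_4=0$. Then $C'$ is constant on an interval, a contradiction.

Hence $\beta=0$, and (10) shows that $\kappa$ depends only on $r$. The coefficient of $xy$ in (11) gives $C'(\kappa)=C'(r)$. Differentiating (10) then gives $\kappa'=1$, so $\kappa=r+\delta$ and $C'(r+\delta)=C'(r)$ on an interval. Lemma 7, applied to $C'$, forces $\delta=0$.

Thus $\kappa_e=r_e$ for every $e$, contrary to Step 1. This proves (U), and with it Proposition 10 for non-polynomial $g$. ∎

### B.3 Protocols of Rank at Least Four

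We prove Theorem 4(ii). Replace $A$ by a basis of its row space, with $d\ge4$ rows. Two properties hold for almost every $K$.

*First, $K\ell$ is regular for some $\ell\in\operatorname{row}(A)$.* Choose $\ell$ with at least three non-zero entries. If $v_i\ell_j+v_j\ell_i=0$ for all $i\ne j$, then the ratios $v_i/\ell_i$ on the support of $\ell$ sum to zero in pairs. They therefore vanish, and then $v=0$. Hence the affine map from the off-diagonal entries of $K$ to $K\ell$ is onto $\mathbb R^p$, and the preimage of the non-regular vectors is null.

*Second, any $d$ of the columns $\mathbf a_j=AK\mathbf e_j$ are independent.* Given a set $J$ of $d$ indices, choose a set $I$ of columns with $\det A_I\ne0$. Match $J\setminus I$ with $I\setminus J$. Set the matched entries of $K$ equal to a variable $s$ and all other off-diagonal entries equal to zero. The leading coefficient of $\det(AK)_J$ in $s$ is $\pm\det A_I$. So this determinant is a non-zero polynomial in $K$.

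Fix such a $K$, assume (6), and put $D_e=H(\cdot,\cdot;r_e')-H(\cdot,\cdot;r_e)$. Then

$$\sum_{e=\{j,k\}}\omega_eD_e(\mathbf a_j^\top v,\mathbf a_k^\top v)=0\qquad(v\in\mathbb R^d).$$

Fix $e$. For each $f\ne e$, choose $i\in e\setminus f$ and a vector $v_f$ such that $\mathbf a_i^\top v_f=1$ and $\mathbf a_l^\top v_f=0$ for the other $l\in e\cup f$. Differentiation along $v_f$ removes the term $f$ and acts on $D_e$ as $\partial_x$ or $\partial_y$.

Applying all these derivatives shows that one partial derivative of $D_e$ vanishes on $\mathbb R^2$. Hence $(\partial_x\partial_y)^kD_e=0$ for all $k\ge k_0$, for some $k_0\ge1$. By (4), $C^{(k)}(r_e')=C^{(k)}(r_e)$ for all such $k$. Lemma 7, applied to the nonconstant series $C^{(k_0)}$, gives $r_e'=r_e$. Lemma 11 completes the proof. ∎

## Appendix C. Proofs for Polynomial Targets

Appendices C.1–C.3 prove Proposition 10 when $g$ has degree $m\ge3$. Rescale $g$ so that its leading term is $z^m/m$, and put

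$$q=m-1\ge2,\qquad \theta(z)=\sum_{j=1}^n\omega_jz_j^m/m.$$

### C.1 A Power Series Determined by the Benchmark

**Lemma 14.** *Let $w(\tau)$ be the unique vector of formal power series with $w(0)=0$ and*

$$w=\tau a+\Gamma\nabla\theta(w).\tag{12}$$

*Equivalent reduced models have the same series $\theta(w(\tau))$.*

*Proof.* For $\epsilon>0$, put $\zeta=a+\epsilon X$ and $\theta_\epsilon(z)=\epsilon^m\sum_j\omega_jg(z_j/\epsilon)$. The coefficients of $\theta_\epsilon$ tend to those of $\theta$ as $\epsilon\to0$, and $\theta_\epsilon(\zeta)=\epsilon^m\Theta_{1/\epsilon}$.

For a polynomial $P$, define a formal series in $\lambda$ by

$$\langle P\rangle=\frac{\mathbb E\big[P(\zeta)\exp\{\lambda\theta_\epsilon(\zeta)/\epsilon^2\}\big]}{\mathbb E\exp\{\lambda\theta_\epsilon(\zeta)/\epsilon^2\}}.$$

By Lemma 8, equivalent models have the same $\langle\theta_\epsilon\rangle$. Gaussian integration by parts, applied to each coefficient, gives

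$$\langle zP\rangle=a\langle P\rangle+\lambda\Gamma\langle P\nabla\theta_\epsilon\rangle+\epsilon^2\Gamma\langle\nabla P\rangle,\qquad\langle1\rangle=1.$$

Let $z_*(\lambda)$ be the formal solution of $z_*=a+\lambda\Gamma\nabla\theta(z_*)$. The functional $P\mapsto P(z_*)$ satisfies the same recursion with $\epsilon=0$. Induct first on the power of $\lambda$ and then on the degree of $P$. This shows that $\langle P\rangle\to P(z_*)$ coefficientwise as $\epsilon\to0$.

So $\theta(z_*(\lambda))$ is determined. Finally, $w(\tau)=\tau z_*(\tau^{m-2})$, and hence $\theta(w(\tau))=\tau^m\theta(z_*(\tau^{m-2}))$. ∎

### C.2 The Associated Curve

Put $b=\Gamma^{-1}a$, and assume that every $b_j\ne0$. Equation (12) is equivalent to

$$\omega_jw_j^q=(\Gamma^{-1}w)_j-\tau b_j\qquad(j=1,\dots,n).\tag{13}$$

Let $\mathcal X\subset\mathbb C^{n+1}$ be its solution set, and let $\mathcal R$ be the quotient of $\mathbb C[\tau,w]$ by these relations. Each relation lowers the degree in $w$. So the $q^n$ monomials $w^\alpha$ with $0\le\alpha_j<q$ span $\mathcal R$ over $\mathbb C[\tau]$.

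**Growth at infinity.** Choose $\gamma_j$ with $\omega_j\gamma_j^q=-b_j$. Substituting $\tau=\sigma^q$ and $w=\sigma v$ turns (13) into

$$\omega_jv_j^q=\sigma^{1-q}(\Gamma^{-1}v)_j-b_j.$$

For each vector $\eta$ of $q$th roots of unity, the implicit function theorem gives a branch of $\mathcal X$ on which $w_j=\sigma\{\eta_j\gamma_j+o(1)\}$ as $\sigma\to\infty$.

Consider a nontrivial combination $\sum c_{k\alpha}\tau^kw^\alpha$ with $0\le\alpha_j<q$. Let $D$ be the largest value of $qk+|\alpha|$ that occurs. On branch $\eta$, the combination equals

$$\sigma^D\Big\{\sum_{qk+|\alpha|=D}c_{k\alpha}\gamma^\alpha\eta^\alpha+o(1)\Big\}.$$

Each $\alpha$ occurs at most once in this sum, and the characters $\eta\mapsto\eta^\alpha$ are linearly independent. So the sum is non-zero on some branch. This proves two facts.

- **(F1)** The monomials $\tau^kw^\alpha$ with $0\le\alpha_j<q$ form a basis of $\mathcal R$ over $\mathbb C$.
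- **(F2)** An element of $\mathcal R$ that is bounded on every branch is constant. An element that is $O(|\sigma|)$ on every branch is an affine function of $w$.

**Generic conditions.** For almost every $(a,\Gamma)$, every $b_j$ is non-zero and the following hold.

- **(G1)** The $q^n$ numbers $\sum_j\omega_j\eta_j\gamma_j^m$ are distinct.
- **(G2)** The Jacobian of (13) has rank $n$ at every point of $\mathcal X$.

Condition (G1) fails only when $\gamma$ lies on one of finitely many hypersurfaces. For fixed $\Gamma$, their images under the polynomial map $\gamma\mapsto a$ lie in a proper algebraic subset of $\mathbb C^n$. The real points of that subset form a null set.

At points with $\tau\ne0$, condition (G2) says that $a$ is a regular value of

$$(w,\tau)\mapsto\{w-\Gamma\nabla\theta(w)\}/\tau.$$

The critical values of a morphism of smooth complex varieties lie in a proper algebraic subset (Hartshorne, 1977, Corollary III.10.7). So this holds for each $\Gamma$ and almost every $a$.

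At $\tau=0$, it suffices that the Jacobian determinant in $w$ be a unit of $\mathcal R/\tau\mathcal R$. This algebra does not depend on $a$, and by (F1) it has basis $\{w^\alpha\}$. In that basis, multiplication by the Jacobian determinant is a matrix whose entries are polynomials in the entries of $\Gamma^{-1}$. The matrix is invertible at $\Gamma=I$, because each $\omega_jw_j^q-w_j$ has simple roots. It is therefore invertible for almost every $\Gamma$.

**Algebraic consequences.** By (G2) and the Jacobian criterion, $\mathcal R$ is regular, and hence is a finite product of integrally closed domains. An idempotent takes only the values $0$ and $1$ on $\mathcal X$, so it is constant by (F2). Thus $\mathcal R$ is an integrally closed domain. By (F1), its fraction field $L$ has degree $q^n$ over $\mathbb C(\tau)$.

On branch $\eta$,

$$\theta(w)=\frac{\sigma^m}{m}\Big\{\sum_j\omega_j\eta_j\gamma_j^m+o(1)\Big\}.$$

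By (G1), $\theta(w)$ takes $q^n$ distinct values over each large $\tau$. Its degree over $\mathbb C(\tau)$ is therefore at least $q^n$, and

$$L=\mathbb C(\tau,\theta(w)).\tag{14}$$

### C.3 Recovery of the Correlation Matrix

Let $(a,\Gamma)$ satisfy the generic conditions above, with $a$ regular. Let $(a',\Gamma')$ be any equivalent model, with series $w'(\tau)$.

Substituting $w(\tau)$ defines a homomorphism $\mathcal R\to\mathbb C[[\tau]]$. It is injective, because $\mathcal R$ is a domain integral over $\mathbb C[\tau]$ and the kernel meets $\mathbb C[\tau]$ only in zero. We may thus regard $L$ as a subfield of $\mathbb C((\tau))$.

By the primed version of (13), the ring $\mathbb C[\tau,w']$ is spanned over $\mathbb C[\tau]$ by the $q^n$ monomials $(w')^\alpha$. Its fraction field has degree at most $q^n$ over $\mathbb C(\tau)$. By Lemma 14 and (14), that field contains $L$, so it equals $L$. The monomials $(w')^\alpha$ are therefore a basis of $L$. In particular, $w_1',\dots,w_n'$ are linearly independent.

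Each $w_j'$ is integral over $\mathbb C[\tau]$, so it belongs to $\mathcal R$. The primed equations therefore hold at every point of $\mathcal X$. They give

$$\|w'\|_\infty^q\le\text{const}\cdot(\|w'\|_\infty+|\tau|),$$

so $w'=O(|\sigma|)$ on every branch. By (F2) and $w(0)=w'(0)=0$, we have $w'=Tw$ for a complex matrix $T$. This matrix is invertible because the $w_j'$ are independent.

The primed equations place $(Tw)_j^q$ in $\operatorname{span}(\tau,w_1,\dots,w_n)$. In the expansion of this power, the pure powers $w_k^q$ lie in the same span by (13). The mixed monomials are distinct elements of the basis (F1) other than $\tau,w_1,\dots,w_n$, so their coefficients vanish. Thus each row of $T$ has exactly one non-zero entry, and so does each column.

It follows that $\theta(Tz)-\theta(z)=\sum_kd_kz_k^m$ as polynomials in $z$. This difference vanishes at $z=w$ in $\mathcal R$. Its leading terms on the branches give $\sum_kd_k\gamma_k^m\eta_k=0$ for every $\eta$, so all $d_k=0$. Hence $\theta\circ T=\theta$ and $T^\top\nabla\theta(Tw)=\nabla\theta(w)$. The two versions of (12) now give

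$$T^\top(\Gamma')^{-1}(Tw-\tau a')=\Gamma^{-1}(w-\tau a).$$

Since $\tau,w_1,\dots,w_n$ are linearly independent, $\Gamma'=T\Gamma T^\top$ and $a'=Ta$. The unit diagonals force the non-zero entries of $T$ to be $\pm1$. The identity $\theta\circ T=\theta$ then shows that $T$ preserves the weights. By Lemma 9, $T$ is admissible. This completes the proof of Proposition 10. ∎

### C.4 Degrees One and Two

We prove Theorem 4(iii). Let $\Omega=\operatorname{Diag}(\omega)$. The target is an affine combination of $\omega^\top Z$ and $Z^\top\Omega Z$. The benchmark law is therefore preserved by $K\mapsto TKT^\top$ whenever

$$T^\top\Omega T=\Omega,\qquad AT=A,\qquad\omega^\top T=\omega^\top.$$

These matrices form a group containing a copy of $O(s)$.

The joint moments of $(Y_A,\Theta)$ extend to invariant polynomials on the space of all symmetric matrices. When $K\Omega$ has simple eigenvalues, the stabiliser of $K$ is finite, so its orbit has dimension at least $\binom s2$. At such $K$, the differentials of the moments span a space of dimension at most $\binom{p+1}2-\binom s2$. Such matrices are dense, so the bound holds everywhere.

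Restrict the moments to $\mathcal C_p$, and let $k$ be the largest rank of their differentials there. This rank is attained at almost every $K$. Near such a $K$, choose $k$ moments with independent differentials. Their level set is locally a connected manifold $\mathcal M$ of dimension

$$\binom p2-k\ge\binom s2-p>0.$$

By maximality of $k$, every moment is constant on $\mathcal M$. The moment generating function of $(Y_A,\Theta)$ is finite near zero, so the moments determine the law. Hence $\mathcal M\subseteq\mathcal K_A(K)$.

Choose $K'\in\mathcal M$ and indices $i\ne j$ with $K'_{ij}\ne K_{ij}$. Let $B$ observe $v^\top Z$, where $v=(\mathbf e_i+\mathbf e_j)/2$, with noise variance $\nu$. By (1),

$$F_g(B;K)=\frac{\hat g_1^2(\omega^\top Kv)^2}{v^\top Kv+\nu}+\frac{\hat g_2^2(v^\top K\Omega Kv)^2}{2(v^\top Kv+\nu)^2}.$$

For almost every $K$, we have $\omega^\top Kv\ne0$ for all pairs $i,j$. This rational function of $\nu$ then has a pole at $-v^\top Kv$, whereas $F_g(B;K')$ does not. So the two differ for some $\nu\ge0$. The target variance is constant on the connected set $\mathcal M$, and the values of this $B$ on $\mathcal M$ fill a nondegenerate interval. ∎

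## Appendix D. Proofs for Identified Values and Explicit Models

### D.1 Identified Sets

Part (i) of Corollary 5 follows from (3) and the identity $\mathcal I_g(B;\Xi K\Xi^\top)=\mathcal I_g(B\Xi;K)$. If $g$ is not even, $\mathcal G$ is generated by transpositions of twins. This gives part (ii). It also gives sufficiency in part (iii), since each $B\Xi$ then has the same rows as $B$.

For necessity, let $j\in S$ and $k\notin S$ be twins, and let $\Xi$ exchange them. Relabel so that the point action observes $Z_0$. The index $0$ has no twin. The function

$$\delta(K)=F_g(B;K)-F_g(B;\Xi K\Xi^\top)$$

is analytic on $\mathcal C_p$, because each entry of $Q$ either equals one identically or lies in $(-1,1)$. At $K=I+\epsilon(\mathbf e_0\mathbf e_k^\top+\mathbf e_k\mathbf e_0^\top)$ with $0<\epsilon<1$, formula (1) gives

$$\delta(K)=\begin{cases}\omega_k^2C(\epsilon^2),&0\in S,\\-\omega_0^2C(\epsilon^2)-2\omega_0\omega_jC(\epsilon),&0\notin S.\end{cases}$$

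Both expressions are non-zero, so $\delta\ne0$ almost everywhere. The two models have the same target variance, and hence give $B$ different values. ∎

### D.2 Occupation Targets

Let $\Phi$ be the standard normal distribution function.

**Lemma 15.** *The functions $e^{P(t)}$ and $e^{P(t)}\Phi\{-L(t)\}$ are linearly independent, where $P$ ranges over real polynomials with $P(0)=0$ and $L$ over affine functions with positive slope.*

*Proof.* For $L(t)=\alpha t+\beta$, write $\Phi(-L)=\phi(L)m_L$, where

$$m_L(t)=\alpha^{-1}\int_0^\infty e^{-ts}\exp\Big(-\frac{\beta s}{\alpha}-\frac{s^2}{2\alpha^2}\Big)\,ds.$$

After absorbing $\phi(L)$ into the exponential, it suffices to treat the functions $e^P$ and $e^Pm_L$.

Distinct $L$ give linearly independent analytic functions of $s$ in this integral. By Watson's lemma, a nontrivial finite combination of $1$ and the $m_L$ is therefore asymptotic, as $t\to\infty$, to a non-zero multiple of $t^{-k}$ for some $k\ge0$. Group the terms of a nontrivial relation by $P$. The group whose polynomial is eventually largest dominates the others exponentially, which is a contradiction. ∎

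*Proof of Proposition 6(i).* The odd part of $g$ is bounded and nonconstant, so it has infinitely many non-zero Hermite coefficients. Thus $a=K\ell$ is regular. By Lemma 11, it suffices to show that $M(a,r;\cdot)=M(a,r';\cdot)$ implies $r=r'$.

Differentiating this identity in $t$ gives

$$\sum_j\omega_ja_j\phi(ta_j-c)\sum_{k\ne j}\omega_k\big[\Phi\{L_{jk}(t)\}-\Phi\{\tilde L_{jk}(t)\}\big]=0,$$

where

$$L_{jk}(t)=\frac{a_k-r_{jk}a_j}{\sqrt{1-r_{jk}^2}}\,t-c\sqrt{\frac{1-r_{jk}}{1+r_{jk}}},$$

and $\tilde L_{jk}$ is defined in the same way from $r'$.

Fix a pair $\{j,k\}$. At least one of $L_{jk}$ and $L_{kj}$ is nonconstant, since $|r_{jk}|<1$ and $a_j\ne0$. Suppose it is $L_{jk}$. The factors $\phi(ta_i-c)$ have distinct quadratic exponents. All the intercepts have the same strict sign, so $-L_{jk}$ does not occur among the affine functions.

By Lemma 15, the identity $\Phi(L)=1-\Phi(-L)$ and positivity of the weights, $L_{jk}=\tilde L_{jk'}$ for some $k'$. Equality of the intercepts gives $r_{jk}=r'_{jk'}$. Equality of the slopes then gives $a_k=a_{k'}$. Hence $k'=k$ and $r_{jk}=r'_{jk}$. ∎

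### D.3 Stationary Profiles

For Proposition 6(ii), the vector $K\mathbf e_0$ has distinct positive entries and is therefore regular. By (R1) and Lemma 9, the lag vector $\rho'$ of any equivalent stationary model is a permutation of $\rho$. Equality of the target variances gives

$$\sum_{l=1}^{p-1}(p-l)\,C\{\rho'(l)\}=\sum_{l=1}^{p-1}(p-l)\,C\{\rho(l)\}.$$

Both $p-l$ and $C\{\rho(l)\}$ are strictly decreasing in $l$. The strict rearrangement inequality forces $\rho'=\rho$. ∎

## References

E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 2009.

T. W. Anderson and S. G. Ghurye. Identification of parameters by the distribution of a maximum random variable. *Journal of the Royal Statistical Society B*, 39:337–342, 1977.

S. Chen, J. Li, Y. Li and A. R. Zhang. Learning polynomial transformations. arXiv:2204.04209, 2022.

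L. Chiantini and C. Ciliberto. Weakly defective varieties. *Transactions of the American Mathematical Society*, 354, 2002.

P. Diaconis and M. Shahshahani. On nonlinear functions of linear combinations. *SIAM Journal on Scientific and Statistical Computing*, 5, 1984.

F. A. Grünbaum. Cubic forms in Gaussian variables. *Illinois Journal of Mathematics*, 19, 1975.

R. Hartshorne. *Algebraic Geometry*. Springer, 1977.

T. C. Koopmans and O. Reiersøl. The identification of structural characteristics. *Annals of Mathematical Statistics*, 21, 1950.

J. B. Little. Translation manifolds and the converse of Abel's theorem. *Compositio Mathematica*, 49, 1983.

A. Mukherjea. Identifiability of the multivariate normal by the maximum and the minimum. *Surveys in Mathematics and its Applications*, 5:311–320, 2010.

R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41, 1954.

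T. J. Rothenberg. Identification in parametric models. *Econometrica*, 39, 1971.

X. Zhang. Counterfactual evaluation of temporal observation protocols. arXiv:2608.22221, 2026a.

X. Zhang. The label defines the timescale: trait-state limits of temporal-aggregate learning. arXiv:2608.01587, 2026b.
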